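\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\varepsilon}

\title{A Sharp Exponential Barrier to Recovering\\ Ancestral Impulse-Responses from Pairwise Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a heavy-tailed homogeneous structural causal model, the causal tail coefficients identify the tail shares, that is, the standardized ancestral impulse-responses raised to the tail index. We show that on $d$ nodes this identification amplifies errors by a worst-case factor of exact order $4^{d/5}$, even with the best algorithm and a known graph. The order is attained by max-linear models of in-degree at most ten. Over the whole model class, which admits non-monotone mechanisms, it remains $4^{d/5}$ when the coefficients are replaced by all bivariate tail laws, compared in total variation. We also prove a matching sampling bound for estimators that use one row of the empirical coefficient matrix, with the number of extremes fixed as the sample grows. In contrast, precision $d^{-O(\log d)}$ suffices for constant accuracy from trivariate coefficients, and from bivariate tail copulas if all mechanisms are monotone.
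\end{abstract}

\section{Introduction}

Causal analysis of extremes works with few observations, and therefore often relies on summaries of two variables at a time. A leading example is the Causal Tail Coefficient (CTC) of \citet{gnecco}. \citet{rb} extended its theory from linear models to Heavy-Tailed Homogeneous Structural Causal Models (HT-HSCMs). They showed that the CTC matrix determines the ancestral order and, through a recursion, the standardized Ancestral Impulse-Responses (AIRs). The output of the recursion is the fraction of the extremes of each node that originate at each ancestor. We call these fractions \emph{tail shares}.

The recursion has a precursor for tail dependence coefficients of max-linear models in \citet{gko}. On the statistical side, \citet{bk} prove joint asymptotic normality of the empirical CTC matrix in fixed dimension. \citet{routh} estimates unstandardized AIRs by minimum ratios on the scale of the data, with exact rates, for monotone mechanisms with normalized noise coefficients. To our knowledge, it has not been determined how accurately the CTCs must be known for the identification to be useful, or whether another algorithm or another pairwise summary could do better.

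In this paper we answer both questions in the worst case over models with $d$ nodes. An error $\delta$ in the CTCs leaves an uncertainty of exact order $\min(1,4^{d/5}\delta)$ in the tail shares. For instance, there are two max-linear models on one graph with $102$ nodes whose CTC matrices differ in a single entry, by less than $10^{-12}$, while a tail share differs by at least $1/2$. Using one non-monotone mechanism, we obtain the same order for the collection of \emph{all} bivariate tail laws (Theorem~\ref{thm:main}). Over the class of \citet{rb}, their recursion is thus optimal up to a constant among methods based on bivariate tail limits, and every such method is exponentially unstable in the worst case.

We then show that sampling error alone triggers the instability, for any estimator that sees the same row of empirical CTCs as the recursion (Theorem~\ref{thm:sample}). Finally, we show where the barrier ends: quasi-polynomial precision suffices with triples of variables, or with pairs if all mechanisms are monotone (Theorem~\ref{thm:quasi}).

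Two ingredients come from elsewhere. The constant $4^{1/5}$ and the layered orders that attain it are from the work of \citet{ziegler} on M\"obius functions. The quasi-polynomial bounds use the determinant argument for pivot growth in Gaussian elimination of \citet{wilkinson} and \citet{foster}.

\section{Preliminaries}

\subsection{Graph notions}

For a directed acyclic graph (DAG) on a set $V$ of $d$ nodes, $pa(i)$ and $an(i)$ are the parents and the strict ancestors of $i$. Put $An(i)=an(i)\cup\{i\}$ and $De(h)=\{i:h\in An(i)\}$. A causal order lists ancestors before descendants. For $w\in\mathbb{R}^V$ and $A\subseteq V$, write $w(A)=\sum_{h\in A}w_h$.

The M\"obius function $\mu$ of the ancestral order satisfies
\begin{equation}\label{eq:mob}
w_h=\sum_{j\in An(h)}\mu(j,h)\,w(An(j)),\qquad w\in\mathbb{R}^V,
\end{equation}
with $\mu(h,h)=1$. \citet{ziegler} proved that if exactly $m$ elements of a finite partial order lie strictly between $j$ and $h$, then $|\mu(j,h)|$ is at most the maximum of $\prod_t(p_t-1)$ over positive integers $p_t$ with sum $m$. Since $p-1\le4^{p/5}$ for every positive integer $p$,
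\begin{equation}\label{eq:zieg}
|\mu(j,h)|\le 4^{m/5}.
\end{equation}

\subsection{Regular variation}

Throughout, $\eps=(\eps_i)_{i\in V}$ has i.i.d.\ nonnegative coordinates with $\PP(\eps_i>cx)/\PP(\eps_i>x)\to c^{-\alpha}$ as $x\to\infty$, for all $c>0$. The index $\alpha>0$ is arbitrary and fixed. The measures $\PP(\eps/x\in\cdot)/\PP(\eps_i>x)$ then converge vaguely, on sets bounded away from the origin, to an atomless measure carried by the coordinate axes \citep[Section~2.1]{ks}. We write $\TV(P,Q)=\sup_A|P(A)-Q(A)|$, and use the same symbol for random variables with these laws.

\section{Homogeneous Models and Their Tail Summaries}

\subsection{Definitions}

\begin{definition}[\citealp{rb}]
An HT-HSCM is a system $X_i=f_i(X_{pa(i)},\eps_i)$ on a DAG, with continuous marginal distribution functions $G_i$. Each $f_i$ is nonnegative, continuous and $1$-homogeneous, vanishes only at the origin, and does not increase when some of its arguments are set to zero. The AIR $F_{hi}$ is the value of $X_i$ when $\eps$ is the $h$th unit vector.
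\end{definition}

We call the model \emph{monotone} if every $f_i$ is nondecreasing in each argument. This covers the $\ell_p$ models, in which $X_i$ is the $\ell_p$ (quasi-)norm of positive multiples of its parents and its noise. The case $p=1$ is linear and $p=\infty$ is max-linear. In our examples the noise has a density. The margins are then continuous, because a positive level set of a homogeneous function is Lebesgue-null.

Put $\sigma_i=\sum_hF_{hi}^\alpha$. The \emph{tail shares} are
\[
W_{hi}=F_{hi}^\alpha/\sigma_i=\widetilde F_{hi}^{\,\alpha},
\]
where $\widetilde F$ is the standardized AIR matrix. The column $W_{\cdot i}$ is a probability vector with support $An(i)$. It is unaffected by rescaling the variables, so noise coefficients can always be normalized to one. The standardized CTC is $\Gamma^*_{ij}=\lim_{x\to\infty}\EE[2G_j(X_j)-1\mid X_i>x]$. We also use the trivariate coefficient
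\[
\Gamma^*_{i;jl}=\lim_{q\uparrow1}\lim_{x\to\infty}\PP\big(G_j(X_j)>q,\ G_l(X_l)>q\mid X_i>x\big).
\]

\begin{lemma}\label{lem:jump}
As $x\to\infty$, the total variation distance between the law of $\eps$ given $X_i>x$ and the mixture $\sum_{h\in An(i)}W_{hi}\,\PP(\eps\in\cdot\mid F_{hi}\eps_h>x)$ tends to zero. Moreover,
\begin{equation}\label{eq:ctc}
\Gamma^*_{ij}=W_{\cdot i}(An(j)),\qquad \Gamma^*_{i;jl}=W_{\cdot i}(An(j)\cap An(l)).
\end{equation}
\end{lemma}

This is the single big jump principle, and the first identity is Lemma~6 of \citet{rb}. The Supplementary Material gives a proof that uses no form of monotonicity. Algorithm~1 of \citet{rb}, read with the exponent $\alpha$ from that lemma, solves the first identity for $W$. By \eqref{eq:mob}, it returns
\begin{equation}\label{eq:alg}
W_{hi}=\sum_{j\in An(h)}\mu(j,h)\,\Gamma^*_{ij},\qquad h\in An(i).
\end{equation}

\begin{definition}
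The bivariate tail law $P_{ij}$ is the law of $W_{Hj}/W_{Hi}$, where $H$ has law $W_{\cdot i}$.
\end{definition}

By Lemma~\ref{lem:jump}, $P_{ij}$ is the limit law of $(\sigma_i/\sigma_j)(X_j/X_i)^\alpha$ given $X_i>x$. Together, $P_{ij}$ and $P_{ji}$ describe the entire standardized tail limit of $(X_i,X_j)$. In particular, the CTC and the tail copula $R_{ij}$ are
\begin{equation}\label{eq:func}
\Gamma^*_{ij}=P_{ij}((0,\infty)),\qquad R_{ij}(x,y)=\sum_h\min(xW_{hi},yW_{hj})=\int\min(x,y\theta)\,P_{ij}(d\theta).
\end{equation}

\subsection{Examples}

Both examples are built on a \emph{ladder}. This is an order with layers $V_0=\{o\}$, $V_1,\dots,V_T$, $V_{T+1}=\{s\}$, in which $h\in an(j)$ exactly when $h$ lies in an earlier layer than $j$. Assume $m_t=|V_t|\ge2$ for $1\le t\le T$. Define $S_T=-1$ and $S_{t-1}=-S_t/(m_t-1)$, and put
\[
\Delta_o=S_0,\qquad \Delta_h=-S_{t-1}\quad(h\in V_t,\ 1\le t\le T+1),\qquad B=\sum_{t=0}^T|S_t|.
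\]
The sign of $\Delta$ alternates between layers. By induction, $\Delta(V_0\cup\dots\cup V_t)=S_t$ for $t\le T$. Using also $m_t|S_{t-1}|=|S_t|+|S_{t-1}|$, we get
\begin{equation}\label{eq:ladder}
\Delta_s=1,\qquad \Delta(An(j))=0\quad(j\ne o),\qquad \sum_{h:\Delta_h>0}\Delta_h=\sum_{h:\Delta_h<0}|\Delta_h|=B.
\end{equation}

\begin{proposition}[Nearly equal CTC matrices]\label{pro:one}
Let $L\ge1$, $\tau\in(0,1]$ and $p\in(0,\infty]$. There are two $\ell_p$ models, indexed by $\pm$, on a common DAG with $5L+2$ nodes, which differ only in the equation of $s$ and satisfy $W^+_{ss}-W^-_{ss}\ge\tau/2$. Their CTC matrices differ only in the entry $(s,o)$, by at most $\tau4^{-L}$.

For $p=\infty$, all in-degrees are at most $10$, and every CTC equals $1$ or is at most $1/2$. If also $\tau=1$, all coefficients lie in $[128^{-1/\alpha},1]$.
\end{proposition}

\begin{proof}
Take $T=L$ and $m_t=5$, so that $1\le B\le4/3$. Put $a_h=|\Delta_h|$. Then $a_o=4^{-L}$, and $a_h=4^{t-1-L}$ on $V_t$ for $t\ge1$. With $e_s$ the unit vector at $s$, define the probability vectors
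\begin{equation}\label{eq:w}
v^\pm=\frac{a\pm\frac23\Delta}{2B},\qquad w^\pm=(1-\tau)e_s+\tau v^\pm.
\end{equation}
We construct models with $F_{hs}^\alpha=w^\pm_h$ for all $h$. Since $s$ has no children and $w^+-w^-=2\tau\Delta/(3B)$, the first two claims then follow from \eqref{eq:ctc} and \eqref{eq:ladder}. Write $w$ for either vector. The noise coefficient is $w_s^{1/\alpha}$ at $s$ and $1$ elsewhere. For $h\ne s$, the ratio $w_h/a_h$ depends only on the parity of the layer, and its two values differ by a factor $5$.

\emph{Case $p<\infty$.} Join consecutive layers among $V_0,\dots,V_L$ completely, with a weight $c>0$ such that $5c^p20^{p/\alpha}<1$. Give each $h\ne s$ an edge to $s$ of weight $b_h$, where
\[
b_h^p=w_h^{p/\alpha}-c^p\sum_{j\ne s:\,h\to j}w_j^{p/\alpha}.
\]
This is positive because the sum has at most five terms, each with $w_j\le20w_h$. The variables $X_j^p$ form a linear system, so $F_{hs}^p=b_h^p+c^p\sum_{j\ne s:\,h\to j}F_{js}^p$. Backward induction gives $F_{hs}^\alpha=w_h$.

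\emph{Case $p=\infty$.} For $h\in V_t$ and $j\ne s$, use the edge weights
\[
c_{hj}^\alpha=\frac{a_h}{5a_j}\quad(j\in V_{t+1}),\qquad c_{hj}^\alpha=\frac{a_h}{a_j}\quad(j\in V_{t+2}).
\]
These values lie in $[1/20,1/4]$. The parents of $s$ are the nodes $j\in V_{L-1}\cup V_L$, with $c_{js}^\alpha=w_j$. Each edge $h\to j\ne s$ satisfies $c_{hj}^\alpha w_j\le w_h$, with equality if it skips a layer. So no path from $h$ to $s$ has weight above $w_h^{1/\alpha}$, and a path that skips layers until it meets a parent of $s$ attains this weight. Hence $F_{hs}^\alpha=w_h$. If $\tau=1$, then $w_j\ge a_j/8\ge1/128$ for $j\in pa(s)\cup\{s\}$.

For $j\ne s$ we have $F_{hj}^\alpha\le a_h/a_j$. In $\sum_{h\in an(j)}F_{hj}^\alpha$, the preceding layer contributes at most $1/4$ and all earlier layers together at most $5/12$. Thus $W_{jj}\ge1/2$, and $\Gamma^*_{jl}\le1/2$ whenever $j\notin An(l)$. Finally, each $l\ne s$ belongs to $An(l')$ for some $l'\in V_L$, so $\Gamma^*_{sl}\le v^\pm(An(l'))=v^+(An(l'))\le1-v_s^+\le3/8$.
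\end{proof}

In the max-linear case, CTCs accurate to within less than $1/4$ therefore reveal the ancestral order. The difficulty lies entirely in the tail shares.

The second example hides the change from every pair of variables. A final node amplifies shocks from the even layers in one model and from the odd layers in the other. Two auxiliary nodes jointly tell it the layer of a shock, while neither alone reveals the parity.

\begin{proposition}[Nearly equal bivariate tail laws]\label{pro:two}
Let $L\ge1$ and $\tau\in(0,1]$. There are two HT-HSCMs on a common DAG with $5L+8$ nodes whose equations are identical and max-linear, except at a node $u$ with two parents, such that:
\begin{enumerate}
\item[(a)] $W^+_{su}-W^-_{su}\ge\tau/3$;
\item[(b)] $P^+_{ij}=P^-_{ij}$ unless $\{i,j\}=\{o,u\}$, in which case $\TV(P^+_{ij},P^-_{ij})\le\tau4^{1-L}$.
\end{enumerate}
\end{proposition}

\begin{proof}
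\emph{The common equations.} Take $T=L+1$, $m_1=\dots=m_L=5$ and $m_T=2$. Then $|\Delta_o|=4^{-L}$ and $B\le7/3$. Put $a_h=\tau|\Delta_h|$ on the ladder. Add four nodes $r,y,z,u$, on which $a_h=1$ and $\Delta_h=0$. Let $X_r=\eps_r$, and for a ladder node $j$ let
\[
X_j=\bigvee_{h\in pa(j)}X_h\vee a_j^{1/\alpha}\eps_j,
\]
where $pa(o)=\{r\}$ and otherwise $pa(j)$ is the preceding layer. Thus $F_{hj}^\alpha=a_h$ for $h\in An(j)$.

Choose distinct $y_t,z_t\in V_t$ for $1\le t\le T$, and put $y_0=z_0=r$ and $y_{T+1}=z_{T+1}=s$. With $\lambda=2^{-1/(T+1)}$, let
\[
X_y=\bigvee_{t=0}^{T+1}\lambda^tX_{y_t}\vee\eps_y,\qquad X_z=\bigvee_{t=0}^{T+1}\lambda^{4t}X_{z_t}\vee\eps_z.
\]
For $h\in An(s)$, let $\ell(h)$ and $\ell'(h)$ be the least $t$ with $h\in An(y_t)$ and with $h\in An(z_t)$, respectively. Then $(F_{hy},F_{hz})=a_h^{1/\alpha}(\lambda^{\ell(h)},\lambda^{4\ell'(h)})$. The values are as follows, where $1\le t\le T$:
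\[
\begin{array}{c|cccccc}
h& r&o&y_t&z_t&\text{rest of }V_t\ (t<T)&s\\\hline
(\ell,\ell')&(0,0)&(1,1)&(t,t+1)&(t+1,t)&(t+1,t+1)&(T+1,T+1)\\
4\ell'-\ell&0&3&3t+4&3t-1&3t+3&3T+3
\end{array}
\]
The entries of the last row are all distinct. Hence the ratio $F_{hz}/F_{hy}$ determines $\ell(h)$, $\ell'(h)$ and the sign of $\Delta_h$.

\emph{The last equation.} For every node $h$, put $\rho_h^\pm=14$ if $\pm\Delta_h>0$, and $\rho_h^\pm=1$ otherwise. By the preceding step, piecewise linear interpolation gives continuous functions $\varphi^\pm:[0,1]\to[1,\infty)$ with $\varphi^\pm(0)=\varphi^\pm(1)=1$ such that
\[
f^\pm(x,x')=(x\vee x')\,\varphi^\pm\Big(\frac{x'}{x+x'}\Big),\qquad f^\pm(0,0)=0,
\]
satisfies $f^\pm(\lambda^{\ell(h)},\lambda^{4\ell'(h)})=(\rho_h^\pm)^{1/\alpha}$ for all $h\in An(s)$. Set $X_u=f^\pm(X_y,X_z)\vee\eps_u$. We have $f^\pm(x,x')\ge x\vee x'$, with equality on the axes, so setting arguments to zero cannot increase this mechanism. The other requirements are immediate.

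By construction, $F_{hu}^\alpha=a_h\rho_h^\pm$ for every $h$. By \eqref{eq:ladder}, both models have $\sigma_u=4+15\tau B\in[4,39]$. Therefore $W^+_{su}-W^-_{su}=13\tau/\sigma_u\ge\tau/3$, which is (a).

\emph{The pairs.} Only pairs containing $u$ can differ. Fix $j\ne u$ and put $\beta_h=F_{hj}^\alpha/a_h$. For a Borel set $A$,
\[
P^\pm_{uj}(A)=\sum_h\frac{a_h\rho^\pm_h}{\sigma_u}\mathbf 1_A\Big(\frac{\sigma_u\beta_h}{\sigma_j\rho_h^\pm}\Big),\qquad
P^\pm_{ju}(A)=\sum_{h:\beta_h>0}\frac{a_h\beta_h}{\sigma_j}\mathbf 1_A\Big(\frac{\sigma_j\rho_h^\pm}{\sigma_u\beta_h}\Big).
\]
Each has the form $\sum_ha_h\Psi(\beta_h,\rho_h^\pm)$, with the same $\Psi$ in both models. The difference between the models is therefore
\[
\tau\sum_h\Delta_h\{\Psi(\beta_h,14)-\Psi(\beta_h,1)\}.
\]
It vanishes if the nodes can be partitioned into sets of $\Delta$-mass zero on each of which $\beta$ is constant. For $j\in An(s)\setminus\{o\}$, use $An(j)$ and its complement. For $j=y$, use the sets $An(y_t)\setminus An(y_{t-1})$, $1\le t\le T+1$, and the four added nodes as singletons. These sets have mass zero by \eqref{eq:ladder}. The case $j=z$ is the same.

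For $j=o$, the term $h=r$ is common to both models. The term $h=o$ has mass at most $14a_o/\sigma_u$ in $P^\pm_{uo}$ and at most $a_o$ in $P^\pm_{ou}$. Any remaining mass is at zero. So both distances are at most $4a_o=\tau4^{1-L}$.
\end{proof}

\section{Stability of AIRs under pairwise tail information}

Let $\omega_d^{\rm CTC}(\delta)$ be the supremum of $\max_{h,i}|W_{hi}-W'_{hi}|$ over pairs of HT-HSCMs on a common DAG with $d$ nodes whose CTC matrices differ entrywise by at most $\delta$. Define $\omega_d^{\rm pair}(\delta)$ in the same way under the condition $\max_{i,j}\TV(P_{ij},P'_{ij})\le\delta$.

The exact summary of one model in such a pair is a $\delta$-accurate summary of the other. So any procedure that receives the DAG and a $\delta$-accurate summary has worst-case error at least half the corresponding $\omega$.

\begin{theorem}\label{thm:main}
For all $d\ge13$ and $\delta>0$,
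\[
\tfrac1{400}\min(1,4^{d/5}\delta)\ \le\ \omega_d^{\rm pair}(\delta)\ \le\ \omega_d^{\rm CTC}(\delta)\ \le\ \min(1,3\cdot4^{d/5}\delta).
\]
Given the ancestral order and $\delta$-accurate CTCs, the recursion \eqref{eq:alg} has error at most $3\cdot4^{d/5}\delta$. The lower bound on $\omega_d^{\rm CTC}$ also holds within the $\ell_p$ models for each $p\in(0,\infty)$, and within the max-linear models of in-degree at most $10$.
\end{theorem}

\begin{proof}
List $an(h)$ in reverse causal order as $j_1,j_2,\dots$. At most $t-1$ nodes lie strictly between $j_t$ and $h$, so \eqref{eq:zieg} gives
\begin{equation}\label{eq:norm}
\sum_{j\in An(h)}|\mu(j,h)|\le1+\sum_{t=1}^{d-1}4^{(t-1)/5}\le3\cdot4^{d/5}.
\end{equation}
With \eqref{eq:alg}, this proves both upper bounds. The middle inequality follows from \eqref{eq:func}.

For the lower bound, apply Proposition~\ref{pro:two} with $L=\lfloor(d-8)/5\rfloor$ and $\tau=\min(1,4^{L-1}\delta)$, and add isolated nodes to reach $d$. Here $L-1\ge(d-17)/5$ and $3\cdot4^{17/5}<400$. For the last claim, use Proposition~\ref{pro:one} in the same way, with $L=\lfloor(d-2)/5\rfloor$ and $\tau=\min(1,4^L\delta)$.
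\end{proof}

\begin{remark}
Standardization is not the cause of the loss. The two models of Proposition~\ref{pro:two} have the same noise law and the same constants $\sigma_j$. Their marginal tails are thus asymptotically equal, and part (b) also holds for the limit laws of $X_j/X_i$ given $X_i>x$.
\end{remark}

\section{Estimation of AIRs from empirical causal tail coefficients}

The errors in Theorem~\ref{thm:main} are chosen adversarially, whereas sampling errors are correlated and might cancel in \eqref{eq:alg}. We now show that in the worst case they do not. Given $n$ independent observations, let $\mathrm{rk}_{tj}$ be the rank of observation $t$ in coordinate $j$. The empirical CTC \citep{gnecco,bk}, in standardized form, is
\[
\widehat\Gamma^*_{ij}=\frac1k\sum_{t:\ \mathrm{rk}_{ti}>n-k}\Big(\frac{2\,\mathrm{rk}_{tj}}{n+1}-1\Big).
\]
The recursion computes column $i$ of $W$ from row $i$ of this matrix. We fix $k$ and let $n\to\infty$, which removes all threshold bias.

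\begin{theorem}\label{thm:sample}
Let $d\ge7$ and $k\ge1$, and suppose that the DAG is known.
\begin{enumerate}
\item[(a)] In every HT-HSCM, substituting $\widehat\Gamma^*$ in \eqref{eq:alg} gives $\limsup_n\EE|\widehat W_{hi}-W_{hi}|\le3\cdot4^{d/5}/\sqrt k$.
\item[(b)] There are two max-linear models of in-degree at most $10$, with a common DAG and a common noise law (depending on $d,k,\alpha$), which differ only in the equation of a node $s$ and have the following property. Every sequence of estimators $\widehat w_n$ that are functions of $(\widehat\Gamma^*_{sj})_{j\in V}$ satisfies
\[
\liminf_{n\to\infty}\ \max_\pm\ \EE^\pm|\widehat w_n-W_{ss}^\pm|\ \ge\ c\min\big(1,4^{d/5}/\sqrt k\big),
\]
where $c>0$ is an absolute constant.
\item[(c)] There is an estimator $\check W_{hi}$, based on the rank vectors of the same $k$ observations as row $i$, with $\limsup_n\EE|\check W_{hi}-W_{hi}|\le1/(2\sqrt k)$ in every HT-HSCM.
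\end{enumerate}
\end{theorem}

The proof is in the Supplementary Material. For a fixed small error, a row of CTCs thus needs $k$ of order $16^{d/5}$ in the worst case. Before the ranks are averaged, a number of extremes independent of $d$ is enough. Part (b) makes no claim about estimators that combine several empirical rows, and part (c) does not bound the required $n$.

\section{Stability from triples or from monotonicity}

Proposition~\ref{pro:two} concerns pairs, and it uses a mechanism that is not monotone. The next theorem shows that an exponential lower bound of this kind needs both features. Put $Q_d=d^{\frac32(1+\ln d)}$.

\begin{theorem}\label{thm:quasi}
Consider two HT-HSCMs on a common DAG with $d$ nodes, and let $\delta\in(0,1]$.
\begin{enumerate}
\item[(a)] If all their coefficients $\Gamma^*_{i;jl}$ (including $j=l$) differ by at most $\delta$, then $\max_{h,i}|W_{hi}-W'_{hi}|\le Q_d\,\delta$.
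\item[(b)] If both models are monotone and all their tail copulas $R_{ij}$ differ by at most $\delta$ on $[0,1]^2$, then $\max_{h,i}|W_{hi}-W'_{hi}|\le(4d+3)\,Q_d\sqrt\delta$.
\end{enumerate}
\end{theorem}

The proof is in the Supplementary Material. By \eqref{eq:func}, the tail copulas are $\delta$-close on $[0,1]^2$ whenever the laws $P_{ij}$ are $\delta$-close in total variation. Table~\ref{tab} collects the population results.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\caption{Worst-case input precision that determines every tail share to within $1/10$, given the DAG.}
\label{tab}
\begin{tabular}{lcc}
\hline
&Monotone models&All HT-HSCMs\\\hline
CTC matrix&$\Theta(4^{-d/5})$&$\Theta(4^{-d/5})$\\
All bivariate tail laws&$d^{-O(\log d)}$ suffices&$\Theta(4^{-d/5})$\\
Trivariate coefficients&$d^{-O(\log d)}$ suffices&$d^{-O(\log d)}$ suffices\\\hline
\end{tabular}
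\end{table}

\section{Conclusion}

The recovery of tail shares from CTCs has worst-case error amplification of order $4^{d/5}$, even in sparse max-linear models whose ancestral order is easy to read off. Over all HT-HSCMs, neither a different algorithm nor the full bivariate tail laws improve this order. The distinction between coordinate deletion monotonicity and full monotonicity, which plays no role in exact identification, decides whether pairwise tails require exponential precision.

We have not shown that the quasi-polynomial bounds are sharp. It remains open whether polynomial precision suffices in either part of Theorem~\ref{thm:quasi}.

\begin{thebibliography}{99}
\bibitem[B\"ucher and Krali(2026)]{bk} B\"ucher, A. and Krali, M. (2026). Causal and conditional tail coefficients: asymptotics, inference and graph recovery. arXiv:2611.18225.
\bibitem[Cooley and Thibaud(2019)]{ct} Cooley, D. and Thibaud, E. (2019). Decompositions of dependence for high-dimensional extremes. \emph{Biometrika}, 106:587--604.
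\bibitem[Foster(1997)]{foster} Foster, L.~V. (1997). The growth factor and efficiency of Gaussian elimination with rook pivoting. \emph{J. Comput. Appl. Math.}, 86:177--194.
\bibitem[Gissibl et~al.(2018)]{gko} Gissibl, N., Kl\"uppelberg, C., and Otto, M. (2018). Tail dependence of recursive max-linear models with regularly varying noise variables. \emph{Econometrics and Statistics}, 6:149--167.
\bibitem[Gnecco et~al.(2021)]{gnecco} Gnecco, N., Meinshausen, N., Peters, J., and Engelke, S. (2021). Causal discovery in heavy-tailed models. \emph{Ann. Statist.}, 49:1755--1778.
\bibitem[Kulik and Soulier(2020)]{ks} Kulik, R. and Soulier, P. (2020). \emph{Heavy-Tailed Time Series}. Springer.
\bibitem[Routh(2026)]{routh} Routh, V. (2026). Rate-based causal discovery for heavy-tailed models. arXiv:2610.15051.
\bibitem[Routh and Bai(2026)]{rb} Routh, V. and Bai, S. (2026). Heavy tailed homogeneous structural causal models. arXiv:2604.04118.
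\bibitem[Stam(1959)]{stam} Stam, A.~J. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. \emph{Information and Control}, 2:101--112.
\bibitem[Wilkinson(1961)]{wilkinson} Wilkinson, J.~H. (1961). Error analysis of direct methods of matrix inversion. \emph{J. ACM}, 8:281--330.
\bibitem[Ziegler(1991)]{ziegler} Ziegler, G.~M. (1991). Posets with maximal M\"obius function. \emph{J. Combin. Theory Ser. A}, 56:203--222.
\end{thebibliography}

\section*{Supplementary Material}

Here we prove Lemma~\ref{lem:jump} and Theorems~\ref{thm:sample} and~\ref{thm:quasi}, after two auxiliary lemmas. Below, $C$ denotes an absolute constant that may change from line to line.

\begin{lemma}\label{lem:shift}
Let $A$ be a random vector with independent coordinates, each a sum of $M\ge3$ independent uniform variables on $[0,1]$. Then $\TV(A+b,A+b')\le C\|b-b'\|_2/\sqrt M$ for all vectors $b,b'$.
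\end{lemma}

\begin{proof}
Let $g_M$ be the density of a coordinate and $I_M=\int(g_M')^2/g_M$ its Fisher information. The density $g_3$ is continuously differentiable, positive on $(0,3)$, and vanishes quadratically at both ends, so $I_3<\infty$. The inequality $1/I(X+Y)\ge1/I(X)+1/I(Y)$ for independent variables \citep{stam} gives $I_M\le I_3/\lfloor M/3\rfloor$. By Cauchy--Schwarz,
\[
\int\big(\sqrt{g_M(x-t)}-\sqrt{g_M(x)}\big)^2dx\le t^2I_M/4.
\]
This squared Hellinger distance is subadditive over independent coordinates and dominates $\TV^2$.
\end{proof}

The next lemma is a form of the growth bound for rook pivoting of \citet{foster}. We include a short proof, with a weaker constant in the exponent.

\begin{lemma}\label{lem:growth}
Let $g_1,\dots,g_d\in[-1,1]^d$ satisfy $g_h(h)=1$ and $g_h(j)=0$ for $j<h$. If $D_1,\dots,D_d$ are real and all entries of $\sum_hD_hg_hg_h^\top$ are at most $\eta>0$ in absolute value, then $\max_h|D_h|\le Q_d\,\eta$.
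\end{lemma}

\begin{proof}
Sort the $|D_h|$ as $b_1\ge\dots\ge b_d$ and put $b_{d+1}=0$. Let $J$ index the $m$ largest. The $J\times J$ submatrix of $\sum_{h\in J}D_hg_hg_h^\top$ has determinant $\prod_{h\in J}D_h$, by triangularity. Its entries are bounded by $\eta+\sum_{t>m}b_t\le d\max(\eta,b_{m+1})$. Hadamard's inequality gives
\[
(b_1\cdots b_m)^{1/m}\le d^{3/2}\max(\eta,b_{m+1}).
\]
Let $q$ be the number of $b_t$ above $\eta$; we may assume $q\ge1$. For $m\le q$ put $A_m=m^{-1}\sum_{t\le m}\ln b_t$. Then $A_q\le\ln\eta+\frac32\ln d$, and for $m<q$,
\[
A_m-A_{m+1}=\frac{A_m-\ln b_{m+1}}{m+1}\le\frac{3\ln d}{2(m+1)}.
\]
Summing gives $\ln b_1=A_1\le\ln\eta+\frac32(1+\ln d)\ln d$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:jump}]
Write $X_i=\Phi_i(\eps)$. The map $\Phi_i$ is continuous and homogeneous, depends only on the coordinates in $An(i)$, and vanishes only if all of them do. By compactness, $\Phi_i(e)$ lies between two positive multiples of $\max_{h\in An(i)}e_h$.

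Put $M_i(e)=\max_hF_{hi}e_h$, which equals $\Phi_i(e)$ on the axes. The symmetric difference of $\{\Phi_i>1\}$ and $\{M_i>1\}$ lies in the closed set $\{\Phi_i\wedge M_i\le1\le\Phi_i\vee M_i\}$. This set is bounded away from the origin and meets each axis at most once, so it is null for the limit measure. The portmanteau theorem and the independence of the noises now give
\[
\EE\Big|\mathbf 1\{X_i>x\}-\sum_{h\in An(i)}\mathbf 1\{F_{hi}\eps_h>x\}\Big|=o(\PP(\eps_i>x)).
\]
Since $\PP(F_{hi}\eps_h>x)\sim F_{hi}^\alpha\PP(\eps_i>x)$, the first claim follows. Given $F_{hi}\eps_h>x$, we have $G_j(X_j)\to1$ if $h\in An(j)$. The variables $X_j$ with $h\notin An(j)$ keep their joint law, so each such $G_j(X_j)$ is uniform. This proves \eqref{eq:ctc}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
Call the $k$ observations with the largest $X_i$ \emph{selected}. Given the $(k+1)$st largest value $x$ of $X_i$, the selected observations, in random order, are independent with the law conditioned on $X_i>x$. Also $x\to\infty$ in probability. By Lemma~\ref{lem:jump}, up to an error $o(1)$ in total variation, they arise as follows. Draw independent sources $H_1,\dots,H_k$ from $W_{\cdot i}$. In observation $t$, condition $\eps_{H_t}$ to exceed $x/F_{H_ti}$ and leave the other noises unconditioned.

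\medskip\noindent\emph{Part (a).} By this description and the Glivenko--Cantelli theorem, the summands of $\widehat\Gamma^*_{ij}$ converge jointly in law to independent variables in $[-1,1]$ with mean $\Gamma^*_{ij}$. So $\limsup_n\EE|\widehat\Gamma^*_{ij}-\Gamma^*_{ij}|\le k^{-1/2}$. Now apply \eqref{eq:norm}.

\medskip\noindent\emph{Part (c).} Label each selected observation by the first node, in a fixed causal order, at which its rank exceeds $n-\sqrt n$. Let $\check W_{hi}$ be the frequency of the label $h$. Nodes before $H_t$ are not descendants of $H_t$ and keep their unconditional laws, so their ranks are at most $n-\sqrt n$ with probability tending to one. At $H_t$, the value is at least a fixed positive multiple of $x$. By regular variation only $O_{\PP}(1)$ observations exceed such a level, so the rank there is $n-O_{\PP}(1)$. Hence the labels equal $H_1,\dots,H_k$ with probability tending to one, and the binomial variance gives the bound.

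\medskip\noindent\emph{Part (b).} Let $L=\lfloor(d-2)/5\rfloor$ and $\tau=\tau_0\min(1,4^L/\sqrt k)$, where $\tau_0\in(0,1)$ is a small absolute constant. Use the max-linear models of Proposition~\ref{pro:one}, with $i=s$. Isolated nodes add entries that are independent of the others and have the same law in both models, so we may assume $d=5L+2$. The entry $\widehat\Gamma^*_{ss}$ is deterministic. The row is therefore equivalent to $Z=(Z_j)_{j\ne s}$, where $Z_j$ is the sum of the selected ranks in coordinate $j$.

\emph{Step 1: the noise.} Put $\pi=\tau/(3kd^2)$. A noise variable is \emph{small} with probability $1-\pi$, and then uniform on $[1,4^{1/\alpha})$. Otherwise it is \emph{large}, and Pareto with index $\alpha$ on $[K,\infty)$. Choose $K$ so that $KF_{hj}>4^{1/\alpha}$ for every nonzero AIR of either model.

All AIRs are at most $1$, and all edges not ending in $s$ have weight at most $4^{-1/\alpha}$. Hence $X_j=\eps_j$ if $j\ne s$ and all noises in $An(j)$ are small. For every $j$, we have $X_j>4^{1/\alpha}$ exactly when $An(j)$ contains a large noise, and in that case $X_j$ is a function of the large noises alone.

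\emph{Step 2: removing the ranks.} For $j\ne s$, put $\xi_j(h,U)=1$ if $h\in An(j)$, and $\xi_j(h,U)=U_j$ otherwise. Let
\[
Y^\pm=\sum_{t=1}^k\xi(H_t^\pm,U_t),
\]
where the $H_t^\pm$ have law $w^\pm$, the $U_t$ are uniform on $[0,1]^{d-1}$, and all are independent. With coordinatewise rounding, we claim that in each model
\begin{equation}\label{eq:rank}
\limsup_n\TV(Z,\lceil nY^\pm\rceil)\le2\tau.
\end{equation}

Condition on the positions and values of all large noises in the sample. With probability tending to one, at least $k$ observations contain a large noise, and the selected set is then determined. Let $n_j$ count the observations with no large noise in $An(j)$, and let $N_j$ count the selected observations that have one. For $j\ne s$, the ranks of the former form a uniform permutation of $\{1,\dots,n_j\}$, independently over $j$. All other ranks are determined and lie in $(n_j,n]$. Moreover $n_j/n\to(1-\pi)^{|An(j)|}\ge1-d\pi$.

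Thus $Z_j$ is the sum of $N_j$ fixed integers in $(n_j,n]$ and of $k-N_j$ draws without replacement from $\{1,\dots,n_j\}$. Replace these draws by $\lceil nU'_1\rceil,\dots,\lceil nU'_{k-N_j}\rceil$, with independent uniform $U'_t$. This costs at most $k^2/n+k(1-n_j/n)$ in total variation. If $N_j<k$, the new sum and $\lceil n(N_j+\sum_tU'_t)\rceil$ can be written as $\lceil n(U'_1+b)\rceil$ and $\lceil n(U'_1+b')\rceil$. Here $b,b'$ do not involve $U'_1$, and $|b-b'|\le k/n+k(1-n_j/n)$. Shifting a uniform variable on $[0,1]$ by $b-b'$ costs at most $|b-b'|$. Summed over $j$, the limiting cost of both replacements is at most $2kd^2\pi$.

Finally, outside an event of probability $kd\pi+o(1)$, the source is the only large noise in each selected observation, and then $N_j=\#\{t:H_t\in An(j)\}$ for all $j$. These counts are all below $k$ if $H_1=s$, which has probability at least $1-\tau$. The total limiting cost is at most $2kd^2\pi+2kd\pi+\tau\le2\tau$. This proves \eqref{eq:rank}.

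\emph{Step 3: comparing $Y^+$ and $Y^-$.} By \eqref{eq:w}, we can generate both vectors from one binomial variable $N$ with parameters $(k,\tau)$. Take $N$ sources from $v^\pm$, set the other $k-N$ sources equal to $s$, and use the same $U_t$ in both models. If $k\le5$, then $\TV(Y^+,Y^-)\le\PP(N>0)\le5\tau$.

Let $k\ge6$. Given $N$, the last $k-N$ terms sum to a vector as in Lemma~\ref{lem:shift}, independent of the first $N$ terms. The difference $Y^+-Y^-$ is a sum of $N$ independent copies of
\[
\zeta=\xi(H^+,U)-\xi(H^-,U),\qquad H^\pm\sim v^\pm.
\]
We have $\EE\zeta_j=\frac12(v^+-v^-)(An(j))$, so $\|\EE\zeta\|_2\le4^{-L}$ by \eqref{eq:ladder}. Also $|\zeta_j|\le1$, and $\zeta_j=0$ outside $De(H^+)\cup De(H^-)$. Since $v^\pm_h\le a_h$, grouping nodes by their layer $L-m$ gives
\[
\EE\|\zeta\|_2^2\le2\sum_{h\ne s}a_h\,|De(h)\setminus\{s\}|\le2\sum_{m\ge0}\tfrac54\,4^{-m}(1+5m)<10.
\]
Hence $\EE\|Y^+-Y^-\|_2\le k\tau4^{-L}+\sqrt{10k\tau}$. Markov's inequality gives $\PP(N>k/2)\le2\tau$. On the complement, condition on $N$ and on the first $N$ terms of both sums, and apply Lemma~\ref{lem:shift} with $M=k-N\ge k/2$. This yields
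\[
\TV(Y^+,Y^-)\le2\tau+C\big(\tau\sqrt k\,4^{-L}+\sqrt\tau\big)\le C\sqrt{\tau_0}.
\]

By \eqref{eq:rank}, we can fix $\tau_0$ so that the two laws of $Z$ are within total variation $1/2$ for all large $n$. They then share mass at least $1/2$, and $|\widehat w_n-W^+_{ss}|+|\widehat w_n-W^-_{ss}|\ge\tau/2$ always. So the larger of the two risks is at least $\tau/8$. Since $L\ge(d-6)/5$, part (b) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quasi}]
Number the nodes in a causal order.

\medskip\noindent\emph{Part (a).} Fix $i$, and put $g_h(j)=\mathbf 1\{h\in An(j)\}$ and $D_h=W_{hi}-W'_{hi}$. By \eqref{eq:ctc}, the $(j,l)$ entry of $\sum_hD_hg_hg_h^\top$ is the difference of the two coefficients $\Gamma^*_{i;jl}$. Apply Lemma~\ref{lem:growth}.

\medskip\noindent\emph{Part (b).} A monotone model satisfies $F_{ji}\ge F_{jh}F_{hi}/F_{hh}$ for all $j,h,i$ \citep[Lemma~6 and Remark~7]{routh}. Indeed, this is trivial for $i\notin De(h)$ and for $i=h$, and it passes from parents to children by monotonicity and homogeneity. With $\kappa_{hi}=W_{hi}/W_{hh}$, the inequality reads $W_{ji}\ge\kappa_{hi}W_{jh}$. Summing over $j$ gives $\kappa_{hi}\le1$. It also follows that
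\[
x-R_{hi}(x,1)=\sum_j(xW_{jh}-W_{ji})_+
\]
vanishes at $x=\kappa_{hi}$. Put $\bar\kappa_{hi}=\max(\kappa_{hi},\kappa'_{hi})$. At $x=\bar\kappa_{hi}$ the sum is zero in one model, and hence at most $\delta$ in the other. Keeping only the term $j=h$, we obtain
\begin{equation}\label{eq:kappa}
0\le\bar\kappa_{hi}W_{hh}-W_{hi}\le\delta,\qquad 0\le\bar\kappa_{hi}W'_{hh}-W'_{hi}\le\delta.
\end{equation}

Next let $\Sigma_{jl}=\sum_h\sqrt{W_{hj}W_{hl}}$, the tail pairwise dependence matrix of \citet{ct} for the standardized vector. For $a,b\ge0$,
\[
\sqrt{ab}=\frac14\int_0^1\{\min(xa,b)+\min(a,xb)\}\,x^{-3/2}dx.
\]
Therefore $\Sigma_{jl}=\frac14\int_0^1\{R_{jl}(x,1)+R_{jl}(1,x)\}x^{-3/2}dx$. Each of the two tail copula values lies in $[0,x]$, so it differs between the models by at most $\min(x,\delta)$. Integrating gives $|\Sigma_{jl}-\Sigma'_{jl}|\le2\sqrt\delta$.

Put $g_h(j)=\sqrt{\bar\kappa_{hj}}$. These vectors satisfy the hypotheses of Lemma~\ref{lem:growth}. By \eqref{eq:kappa}, the numbers $\sqrt{W_{hj}}$ and $\sqrt{W_{hh}}\,g_h(j)$ in $[0,1]$ differ by at most $\sqrt\delta$. So
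\[
\big|\sqrt{W_{hj}W_{hl}}-W_{hh}\,g_h(j)g_h(l)\big|\le2\sqrt\delta,
\]
and likewise for $W'$. All entries of $\sum_h(W_{hh}-W'_{hh})g_hg_h^\top$ are thus at most $(4d+2)\sqrt\delta$ in absolute value. Lemma~\ref{lem:growth} gives $|W_{hh}-W'_{hh}|\le(4d+2)Q_d\sqrt\delta$. By \eqref{eq:kappa} again, $|W_{hi}-W'_{hi}|\le|W_{hh}-W'_{hh}|+\delta$, which proves the claim.
\end{proof}

\end{document}
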